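\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}{Definition}
\newenvironment{proof}{\noindent\textbf{Proof }}{\hfill$\Box$\medskip}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rnd}[1]{\lfloor #1\rceil}

\title{Tight Conditional Bounds for Selecting $\lambda$ on the Path of Solutions to Piecewise Linear Fused Lasso Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fused lasso problem with $n$ variables and convex piecewise linear losses with $q$ breakpoints in total, Lu computes the solutions for all values of the regularization parameter $\lambda$ in $\tO(nq)$ time. The purpose of this path of solutions is to select $\lambda$. Since the selected value is a single number, one may hope to find it much faster than the path can be listed.

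We determine how much can be saved in the worst case when $\lambda$ is to minimize the absolute or squared error against a validation signal. For integer data whose slopes have total variation $S$, we find an optimal $\lambda$ in $\tO(\min\{nq,\sqrt{qS}\})$ time. Under the Orthogonal Vectors Hypothesis, which follows from the Strong Exponential Time Hypothesis, this bound cannot be improved by a polynomial factor in any polynomial regime of $n$, $q$ and $S$. In particular, the exponent in $\tO(nq)$ is optimal for selecting $\lambda$, already for weighted $\ell_1$ losses. A $(1+\epsilon)$-approximation takes $\tO(q+n/\epsilon)$ time, and for absolute error this is optimal in the same sense.

Under the same hypothesis, selecting $\lambda$ to inverse polynomial accuracy for the unweighted Huber loss needs $n^{2-o(1)}$ time. Unconditionally, the path of solutions for this loss can have $\Omega(n^2)$ pieces.
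\end{abstract}

\section{Introduction}
This paper concerns the cost of choosing $\lambda\ge0$ in the fused lasso problem
\begin{equation}\label{FL}
(\text{FL})\qquad \min_{x_1,\ldots,x_n}\ \sum_{i=1}^n f_i(x_i)+\lambda\sum_{i=1}^{n-1}|x_i-x_{i+1}|.
\end{equation}
Every loss $f_i:\mathbb{R}\to\mathbb{R}$ is convex and tends to $+\infty$ in both directions. The objective is submodular, so one optimal solution is coordinatewise largest. We denote it by $x^*(\lambda)$ and call $\lambda\mapsto x^*(\lambda)$ the \emph{path of solutions}. This choice corresponds to the maximal source sets used in \cite{Lu20}.

Given a validation signal $b\in\mathbb{R}^n$ and $p\in\{1,2\}$, the \emph{selection problem} is
\begin{equation}\label{SEL}
(\text{SELECT})\qquad \min_{\lambda\ge0}\ V_p(\lambda)=\sum_{i=1}^n|x_i^*(\lambda)-b_i|^p .
\end{equation}
The output is one optimal $\lambda$. In $\epsilon$-SELECT, where $0<\epsilon\le1$, any $\lambda$ with $V_p(\lambda)\le(1+\epsilon)\min V_p$ is accepted.

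As in \cite{Lu20}, PL-FL is the case in which $f_i$ is piecewise linear, with $q_i$ breakpoints and slopes $w_{i,0}<\cdots<w_{i,q_i}$. For PL-FL we take all breakpoints, slopes and $b_i$ to be integers, and write
\[
q=\sum_i q_i,\qquad S_i=w_{i,q_i}-w_{i,0},\qquad S=\sum_i S_i .
\]
Thus $n\le q\le S$. The notation $\tO$ hides factors polylogarithmic in $q$, in $1/\epsilon$ and in the largest absolute value in the input.

Lu \cite{Lu20} computes the path of solutions to PL-FL in $\tO(nq)$ time and proposes it as a tool for choosing $\lambda$. Counting the solutions on the path cannot tell us whether that much time is needed for this purpose. Indeed, Section~\ref{sec:groups} builds an implicit description of the whole path in $\tO(q)$ time. We show that the difficulty lies in searching the path.

We solve SELECT for PL-FL in $\tO(\min\{nq,\sqrt{qS}\})$ time and $\epsilon$-SELECT in $\tO(q+n/\epsilon)$ time (Theorem~\ref{thm:alg}). Our main results are matching lower bounds under the Orthogonal Vectors Hypothesis (OVH). The first bound is optimal, up to subpolynomial factors, for both $V_1$ and $V_2$ (Theorem~\ref{thm:exact}). The second is optimal in the same sense for $V_1$ (Theorem~\ref{thm:approx}). Under OVH, the time $\tO(nq)$ can therefore be improved polynomially for exact selection precisely when $S$ is polynomially smaller than $n^2q$.

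\subsection{Applications to robust losses}
Storath, Weinmann and Unser \cite{SWU16} use the losses $f_i(x)=w_i|x-a_i|$. If the weights are positive integers with average $\bar w$, then $q=n$ and $S=2n\bar w$. Up to subpolynomial factors and under OVH, the worst-case cost of selecting $\lambda$ in this model is
\[
n\cdot\min\{n,\sqrt{\bar w}\}.
\]
In the quantile model of Eilers and de Menezes \cite{EdM05} with a fixed rational quantile level, scaling gives integer slopes with $S=O(n)$. Selection then takes $\tO(n)$ time, in place of $\tO(n^2)$.

Polson and Scott \cite{PS14} use the Huber loss $\rho_\kappa$, defined by $\rho_\kappa(0)=0$ and $\rho_\kappa'(z)=\max\{-\kappa,\min\{\kappa,z\}\}$. It interpolates between the squared loss and the absolute loss. For each of these two, $V_2$ can be minimized with $\tO(n)$ arithmetic operations (Section~\ref{sec:disc}). For the Huber loss we prove a conditional lower bound of $n^{2-o(1)}$, with no weights at all (Theorem~\ref{thm:huber}).

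\subsection{Existing algorithms and lower bounds}
For squared losses, Friedman et al.\ \cite{FHHT07} show that fused variables never separate, and Hoefling \cite{Hoe10} computes the path in $O(n\log n)$ time. For PL-FL, Hochbaum and Lu \cite{HL17} handle one value of $\lambda$ in $O(q\log n)$ time. The path algorithm of \cite{Lu20} was followed by the work of Nitayanont, Lu and Hochbaum \cite{NLH24}, which bounds the number of different solutions by $n^2q$ and reports experiments. We know of no earlier method for SELECT that improves on $\tO(nq)$, and of no earlier superlinear lower bound for it.

Known lower bounds concern richer models. The lasso with a general design matrix has exponentially long paths \cite{MY12}, and Sharma \cite{Sha26} shows that tuning it by validation error is NP-hard. Backurs, Indyk and Schmidt \cite{BIS17} prove conditional quadratic lower bounds for training kernel methods and neural networks. The construction closest to ours is that of Bento, Furmaniak and Ray \cite{BFR18}. They use alternating data of growing size, together with unequal weights on the differences, to obtain $\Omega(n^2)$ path segments for the squared loss. Our construction also uses alternating data of growing size. It keeps all differences equally weighted, and it prescribes the resulting motion exactly, so that many parts of the instance can be synchronized.

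We use several known tools. Lemma~\ref{lem:clip} combines the threshold theorem of Hochbaum \cite{Hoc01} with the dynamic program of Johnson \cite{Joh13} and of Kolmogorov, Pock and Rol\'inek \cite{KPR16}. Iterated clipping is the stop operator of hysteresis theory, and the case $\ell=0$ of Lemma~\ref{lem:arm} is a form of the zigzag memory curve known there \cite{BS96}. Section~\ref{sec:groups} applies Hoefling's merging method after a smoothing in rank space that follows D\"umbgen and Kovac \cite{DK09}.

\subsection{Overview}
Section~\ref{sec:steer} shows how to make a group of variables sweep back and forth over the same range as $\lambda$ grows, at the price of $O(1)$ variables per sweep. In Section~\ref{sec:lower}, one list of vectors determines the sweeps and a second list determines the losses of the sweeping groups. The path then examines every pair of vectors, which gives the lower bounds. Section~\ref{sec:alg} contains the matching algorithms, and Section~\ref{sec:concl} concludes.

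\section{Steering the path of solutions}\label{sec:steer}

\subsection{Notation and preliminaries}
We view an instance as a chain of nodes $1,\ldots,n$. Let $g_i(\alpha)$ be the left derivative of $f_i$ at the \emph{level} $\alpha$. Throughout, ``derivative'' means left derivative. Put $\clip(z)=\max\{-\lambda,\min\{\lambda,z\}\}$. For fixed $\alpha$ and $\lambda$, define \emph{messages} by $M^{\to}_0=M^{\leftarrow}_{n+1}=0$ and
\[
M^{\to}_i=\clip(M^{\to}_{i-1}+g_i(\alpha)),\qquad
M^{\leftarrow}_i=\clip(M^{\leftarrow}_{i+1}+g_i(\alpha)).
\]
Let $D_i(\alpha,\lambda)=M^{\to}_{i-1}+g_i(\alpha)+M^{\leftarrow}_{i+1}$. For a set $X$ of nodes, $\partial X$ is the set of chain edges with exactly one end in $X$.

\begin{Lem}[\cite{Hoc01,Joh13,KPR16}]\label{lem:clip}
We have $x_i^*(\lambda)\ge\alpha$ if and only if $D_i(\alpha,\lambda)\le0$. The nodes with this property form the largest minimizer of $E(X)=\sum_{i\in X}g_i(\alpha)+\lambda|\partial X|$.
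\end{Lem}
\begin{proof}
If $f$ is convex and coercive, then $y\mapsto\min_x(f(x)+\lambda|x-y|)$ is convex with derivative $\clip(f'(y))$. Eliminate the variables other than $x_i$ from both ends of the chain. The result is a convex function of $x_i$ with derivative $D_i(\cdot,\lambda)$ and largest minimizer $x_i^*(\lambda)$. This proves the first claim. The same elimination with binary variables gives $D_i=\min_{X\ni i}E(X)-\min_{X\not\ni i}E(X)$. Hence $D_i\le0$ if and only if $i$ lies in some minimizer of $E$. Since $E$ is submodular, its minimizers are closed under union.
\end{proof}

If consecutive nodes have equal derivatives with sum $e$, they turn an incoming message $M\in[-\lambda,\lambda]$ into $\clip(M+e)$. When $|e|\ge2\lambda$, the outgoing message is $\lambda\operatorname{sign}(e)$, whatever $M$ is.

\paragraph{Orthogonal vectors.}
The input consists of $u_1,\ldots,u_R$ and $v_0,\ldots,v_{m-1}$ in $\{0,1\}^d$. The question is whether some $u_r$ is orthogonal to some $v_k$. OVH states that for no $\delta>0$ does a bounded-error randomized algorithm solve the case $R=m=N$ in $N^{2-\delta}d^{O(1)}$ time. It follows from the randomized Strong Exponential Time Hypothesis \cite{Wil05}. It is our only assumption. In particular, we do not use the 3SUM and APSP hypotheses refuted in \cite{AVW26}.

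Under OVH, for fixed $a,c,\delta>0$,
\begin{equation}\label{eq:unbal}
\text{the case }R=\lceil N_0^{a}\rceil,\ m=\lceil N_0^{c}\rceil\text{ cannot be solved in }N_0^{a+c-\delta}d^{O(1)}\text{ time.}
\end{equation}
Otherwise, given two lists of $N$ vectors, take $N_0=N^{1/\max\{a,c\}}$ and cut the lists into blocks of sizes $R$ and $m$. Solving the $O(N^2/N_0^{a+c})$ pairs of blocks would contradict OVH.

\subsection{Encoding the vectors as zigzags}
Fix an orthogonal vectors instance. By repeating vectors we may assume $R\ge3$. Let $U=3m$. Define nonempty sets $A_j$ and shifts $s_{r,j}$, all within $\{0,\ldots,U-1\}$, by
\begin{align*}
A_0&=\{2m,\ldots,3m-1\}, & s_{r,0}&=2m,\\
A_j&=\{k: v_k[j]=0\}\cup\{m,\ldots,2m-1\}, & s_{r,j}&=m(1-u_r[j])\qquad(1\le j\le d).
\end{align*}
For every integer $k$,
\begin{equation}\label{eq:ov}
k+s_{r,j}\in A_j\text{ for all }j=0,\ldots,d\iff 0\le k<m\text{ and }u_r\perp v_k .
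\end{equation}

The construction has two integer parameters $K\ge2$ and $\ell\ge0$ with $K\ge2\ell R$. For PL-FL they will be $K=2$ and $\ell=0$. Other values are needed only for the Huber loss. Set
\[
c_r=\frac{2}{K+2\ell r},\qquad P=8KU,\qquad \kappa=(R+1)P,\qquad T_r=3\kappa+rP,\qquad \Lambda=(3\kappa,4\kappa].
\]
Then $1/K\le c_r\le2/K$ for $0\le r\le R$, and $\Lambda=(T_0,T_{R+1}]$.

Fix $j$ and consider the lines
\[
y_0(\lambda)=c_0\lambda,\qquad y_r(\lambda)=s_{r,j}+(-1)^rc_r(\lambda-T_r)\quad(1\le r\le R).
\]
Their zeros $\zeta_r$ satisfy $\zeta_0=0$ and $|\zeta_r-T_r|\le KU=P/8$ for $r\ge1$. The lines $y_{r-1}$ and $y_r$ cross at
\[
t_r=\frac{c_{r-1}\zeta_{r-1}+c_r\zeta_r}{c_{r-1}+c_r},
\]
which lies in the middle third of $[\zeta_{r-1},\zeta_r]$. Since $P/3-P/8>P/8$, it follows that
\begin{equation}\label{eq:turn}
0<t_1\le2\kappa+3P/4<T_0,\qquad T_{r-1}+P/8<t_r<T_r-P/8\quad(2\le r\le R).
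\end{equation}
Put $t_0=0$ and $t_{R+1}=4\kappa$. The \emph{zigzag} $Y_j$ is the continuous function on $[0,4\kappa]$ that equals $y_r$ on $[t_r,t_{r+1}]$. The turning points $t_r$ depend on $j$, although the notation omits this. By (\ref{eq:turn}), any $\lambda\in\Lambda\cap[t_r,t_{r+1}]$ has $r\ge1$ and $|\lambda-T_r|\le P$. Therefore
\begin{equation}\label{eq:amp}
|Y_j(\lambda)|\le U+2P/K=17U\qquad(\lambda\in\Lambda).
\end{equation}

Write $\rnd{y}=\lfloor y+1/2\rfloor$.
\begin{Def}
A \emph{hit} is a value $\lambda\in\Lambda$ with $\rnd{Y_j(\lambda)}\in A_j$ for all $j$. It is \emph{exact} if $Y_j(\lambda)\in A_j$ for all $j$.
\end{Def}

\begin{Lem}\label{lem:hit}
The hits are the numbers $T_r+(-1)^r\theta/c_r$ with $1\le r\le R$, $0\le\rnd{\theta}<m$ and $u_r\perp v_{\rnd{\theta}}$. Such a hit is exact when $\theta$ is an integer.
\end{Lem}
\begin{proof}
Suppose that $\lambda=T_r+(-1)^r\theta/c_r$ with $0\le\rnd{\theta}<m$. Then $|\lambda-T_r|\le Km\le P/8$, so (\ref{eq:turn}) gives $Y_j(\lambda)=s_{r,j}+\theta$ for all $j$ simultaneously. For such $\lambda$ the claims follow from (\ref{eq:ov}). Every hit has this form: choose $r$ so that $\lambda$ lies on piece $r$ of $Y_0$, and use $\rnd{Y_0(\lambda)}\in A_0$.
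\end{proof}

\subsection{Forcing a message to follow a zigzag}
Fix a zigzag $Y=Y_j$. An \emph{arm} is a sequence of $R+1$ runs of nodes, numbered $1,\ldots,R+1$ from its inner end to its outer end. All nodes of a run have the same loss.

\begin{Lem}\label{lem:arm}
Let $0\le\lambda\le4\kappa$. Suppose that at level $\alpha$, for each $r$, the derivatives in run $r$ add up to
\[
e_r(\lambda)=(-1)^r\,2t_r+\ell\,\bigl(Y(\lambda)-Y(t_r)\bigr).
\]
Then the message leaving the inner end of the arm is $-KY(\lambda)/2$, whatever message enters at the outer end.
\end{Lem}
\begin{proof}
Define functions on $[0,4\kappa]$ by $\mu_{R+1}(\lambda)=(-1)^{R+1}\lambda$ and, for $r=R,\ldots,1$,
\[
\mu_r(\lambda)=\begin{cases}(-1)^r\lambda,&\lambda\le t_r,\\ e_r(\lambda)+\mu_{r+1}(\lambda),&\lambda\ge t_r.\end{cases}
\]
The two expressions agree at $t_r$, so $\mu_r$ is continuous. On $[t_h,t_{h+1}]$ with $h\ge r-1$ we have $\mu_r=e_r+\cdots+e_h+(-1)^{h+1}\lambda$. Its slope there is
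\begin{equation}\label{eq:slope}
(-1)^{h+1}\bigl(1-(h-r+1)\ell c_h\bigr).
\end{equation}
Since $0\le h\ell c_h<1$, every slope of $\mu_r$ lies in $[-1,1]$. As $\mu_r(0)=0$, we get $|\mu_r(\lambda)|\le\lambda$.

We show by downward induction on $r$ that run $r$ sends $\mu_r(\lambda)$ inward. If $\lambda\le t_r$, then
\[
(-1)^re_r(\lambda)\ge2t_r-(2\ell/K)(t_r-\lambda)\ge2\lambda,
\]
so the run sends $(-1)^r\lambda$ regardless of its input. This case covers $r=R+1$. If $\lambda>t_r$, the run sends $\clip(e_r+\mu_{r+1})=\clip(\mu_r)=\mu_r$.

For $r=1$, the slope (\ref{eq:slope}) equals $(-1)^{h+1}Kc_h/2$, which is the slope of $-KY/2$. Both functions vanish at $0$, so $\mu_1=-KY/2$.
\end{proof}

A \emph{gadget} consists of a sequence of nodes, its \emph{core}, between two copies of an arm whose inner ends face the core. Let $F(\alpha)$ be the sum of the derivatives in the core. Suppose that Lemma~\ref{lem:arm} applies at $(\alpha,\lambda)$, and that every prefix sum and every suffix sum of these derivatives has absolute value at most $\lambda-K|Y(\lambda)|/2$. Then no message is clipped inside the core, and
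\begin{equation}\label{eq:core}
D_i(\alpha,\lambda)=F(\alpha)-KY(\lambda)\qquad\text{for every core node }i.
\end{equation}
This holds whatever surrounds the gadget, so gadgets can be concatenated freely.

\subsection{Confining the choice of $\lambda$ to $\Lambda$}
The validation error involves all nodes and all $\lambda\ge0$, whereas (\ref{eq:core}) will control only core nodes and only $\lambda\in\Lambda$. The next step removes the influence of the rest.

Let $B$ be a chain and $H>0$. Assume that every loss in $B$ has negative derivative at $-H$ and positive derivative at all levels above $H$. Let $\rho$ be a convex function with derivative $-\kappa$ on $(-\infty,-H]$ and $\kappa$ on $(H,\infty)$. For a number $G$, let $C(G)$ be the chain
\[
B,\quad 30\times\rho(x),\quad 6\times\rho(x-G),\quad 30\times\rho(x),\quad 8\times\rho(x-G),\quad 30\times\rho(x),
\]
where $L\times f$ denotes $L$ nodes with loss $f$. The runs of length $30$ are \emph{buffers}, and the runs of length $6$ and $8$ are \emph{guards}. Put $n=2(|B|+104)$ and $G=nH$. The \emph{completion} of $B$ is $C(2G)$ followed by the reversal of $C(G)$. It has $n$ nodes.

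\begin{Lem}\label{lem:window}
Give each node $i$ of the first copy of $B$ a sign $\sigma_i\in\{-1,0,1\}$, and let $\Phi(\lambda)=\sum_i\sigma_ix_i^*(\lambda)$ in the completion. There are an explicit signal $b$ and a constant $C_0$ such that, for all $\lambda\ge0$,
\[
V_1(\lambda)=C_0+2\Phi(\lambda)+6G\,\one[\lambda\le3\kappa]+8G\,\one[\lambda>4\kappa].
\]
Moreover, $|2\Phi(\lambda)|\le G$ and $V_1(\lambda)\le170\,nH$.
\end{Lem}
\begin{proof}
All derivatives are negative at $-H$ and positive above $2G+H$. By Lemma~\ref{lem:clip}, all values $x_i^*$ lie in $[-H,3G]$.

Consider a level $\alpha\in(H,G-H]$. The $28$ guard nodes have derivative $-\kappa$, buffer nodes have derivative $\kappa$, and all other derivatives are positive. The cost $E$ is additive over the maximal intervals of a set. Hence a maximal interval of a minimizer has cost at most $0$, so it contains a guard node and no complete buffer. It therefore meets exactly one guard and has two boundary edges. It must lie inside that guard, since otherwise intersecting it with the guard lowers its cost. A nonempty subset of a guard of length $L$ costs at least $2\lambda-L\kappa$, with equality for the whole guard. Lemma~\ref{lem:clip} now shows that nodes outside the guards have $x_i^*\le H$. The nodes of a guard of length $L$ have $x_i^*\ge G-H$ if $\lambda\le L\kappa/2$, and $x_i^*\le H$ otherwise.

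For $i$ in the first half, let $i'=n+1-i$. At levels up to $G-H$, the derivatives are symmetric under $i\leftrightarrow i'$. Thus $x_i^*=x_{i'}^*$ whenever both are at most $H$. In the remaining case, $i$ is a guard node and $\lambda\le L\kappa/2\le4\kappa$. At levels above $H$, each buffer then sends the message $\lambda$ in both directions. So $D_i(\alpha+G,\lambda)=D_{i'}(\alpha,\lambda)$ for $\alpha>H$, which gives $x_i^*=x_{i'}^*+G$.

Choose orientations $o_i\in\{-1,1\}$ as follows. If $\sigma_i=\pm1$, put $o_i=o_{i'}=\sigma_i$. On the guard of length $8$, put $o_i=-1$ and $o_{i'}=1$. For every other $i$ in the first half, put $o_i=1$ and $o_{i'}=-1$. Then
\[
\sum_{i=1}^n o_ix_i^*=2\Phi+6G\,\one[\lambda\le3\kappa]-8G\,\one[\lambda\le4\kappa].
\]
Let $H_i=3G$ on guard nodes and $H_i=H$ elsewhere, and set $b_i=-o_iH_i$. Since $|x_i^*|\le H_i$, we have $|x_i^*-b_i|=H_i+o_ix_i^*$, which proves the formula. Finally, $|2\Phi|\le2|B|H\le G$ and $V_1\le2\sum_iH_i\le2(nH+84G)=170\,nH$.
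\end{proof}

\begin{Def}
A function $V$ has \emph{gap} $\Delta$ on a set $J\subseteq[0,\infty)$ if $V(\lambda)\ge V(\lambda^\circ)+\Delta$ whenever $\lambda^\circ$ is an exact hit and $\lambda\in J$ is not a hit.
\end{Def}

\begin{Cor}\label{cor:gap}
Suppose that $\Phi$ has gap $\Delta/2$ on $\Lambda$, where $0<\Delta\le4G$. Then $V_1$ has gap $\Delta$ on $[0,\infty)$. For another explicit signal $b$, the function $V_2$ has gap $\kappa^2$ on $[0,\infty)$.
\end{Cor}
\begin{proof}
Every value of $V_1$ outside $\Lambda$ exceeds every value on $\Lambda$ by at least $6G-2G=4G$. This proves the first claim, so $\sum_io_ix_i^*$ also has gap $\Delta$. For the second claim, take $b_i=-o_iZ$ with $Z=\lceil(9nG^2+\kappa^2)/\Delta\rceil$. Then $V_2=nZ^2+2Z\sum_io_ix_i^*+\sum_i(x_i^*)^2$, and the last sum lies in $[0,9nG^2]$.
\end{proof}

If $V_p$ has gap $\Delta$ on $[0,\infty)$, then any $\lambda$ with $V_p(\lambda)<\inf V_p+\Delta$ decides the orthogonal vectors instance. We find the $r\in\{1,\ldots,R\}$ for which $T_r$ is nearest to $\lambda$, and compare $u_r$ with every $v_k$. If an orthogonal pair exists, there is an exact hit. Then $\lambda$ is a hit, and by Lemma~\ref{lem:hit} the comparison finds a pair.

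\section{Bounding the time to select $\lambda$ from below}\label{sec:lower}

\subsection{PL-FL}
In the next two theorems, all input numbers are integers bounded by a polynomial in $N$. Both theorems hold whether $\lambda$ ranges over the reals or, as in \cite{Lu20}, over the integers.

\begin{Thm}\label{thm:exact}
Assume OVH. Fix $p\in\{1,2\}$, $1\le\beta<\gamma$ and $\delta>0$. No algorithm solves SELECT on all PL-FL instances with $n\le N$, $q\le N^\beta$ and $S\le N^\gamma$ in time
\[
O\bigl(N^{\min\{1+\beta,\ (\beta+\gamma)/2\}-\delta}\bigr).
\]
For $\beta=1$, this holds even if every loss has the form $w_i|x-a_i|$.
\end{Thm}

\begin{Thm}\label{thm:approx}
Assume OVH. Fix $\eta,\delta>0$. No algorithm solves $\epsilon$-SELECT with $p=1$ and $\epsilon=N^{-\eta}$ on all PL-FL instances with $n\le N$ and $q\le N^{\max\{1,\eta\}}$ in time $O(N^{1+\eta-\delta})$. For $\eta\le1$, this holds even if every loss has the form $w_i|x-a_i|$.
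\end{Thm}

Both theorems rest on the following reduction.

\begin{Lem}\label{lem:pl}
For either $p\in\{1,2\}$, one can build in $\tO(d(R+m))$ time a PL-FL instance and a signal $b$ with
\[
n=O(dR),\qquad q=O(d(R+m)),\qquad S=O(dR^2m),
\]
such that $V_p$ has gap $4R$ on $[0,\infty)$. For $p=1$ we also have $V_1\le510\,nm$. The same holds with all losses of the form $w_i|x-a_i|$, if the bound on $n$ is replaced by $O(d(R+m))$.
\end{Lem}
\begin{proof}
Take $K=2$, $\ell=0$ and $H=U$. Then $c_r=1$ and $\kappa=16(R+1)U$. Each $\zeta_r$ is an integer, so $2t_1,\ldots,2t_{R+1}$ are positive integers of size at most $8\kappa$.

In the arm for $Y_j$, run $r$ is a single node with loss $2t_r|x+(-1)^rH|$. Its derivative is $(-1)^r2t_r$ on $(-H,H]$, so Lemma~\ref{lem:arm} applies at all these levels.

For each $j$ we build two gadgets $\Gamma_j^-$ and $\Gamma_j^+$ with this arm. Let $h=|A_j|\le2m<H$. For $\Gamma_j^\pm$, let $\omega_1<\cdots<\omega_h$ be the numbers $a\pm\frac12$ with $a\in A_j$, and put $\omega_{h+1}=-\omega_0=18U+\frac12$. The core starts with one node whose loss is
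\begin{equation}\label{eq:table}
\sum_{k=0}^{h}(\omega_{k+1}-\omega_k)\,|x-k| .
\end{equation}
The coefficients are positive integers. To obtain the last statement of the lemma, place the terms of (\ref{eq:table}) on $h+1$ consecutive nodes instead. The core ends with $2R$ \emph{probe} nodes, whose losses alternate between $|x-H|$ and $|x+H|$.

Let $\lambda\in\Lambda$ and $\alpha\in(-H,H]$. The prefix and suffix sums of derivatives in the core have absolute value at most $36U+2$. Since $36U+2+17U<3\kappa$, the bound (\ref{eq:amp}) shows that (\ref{eq:core}) applies. The derivatives of the probes cancel. Hence $F(\alpha)$ equals $2\omega_0$ for $\alpha\le0$, equals $2\omega_k$ for $\alpha\in(k-1,k]$ with $1\le k\le h$, and equals $2\omega_{h+1}$ for $\alpha>h$. As $\omega_0<Y_j(\lambda)<\omega_{h+1}$, Lemma~\ref{lem:clip} gives
\[
x_i^*(\lambda)=\#\{k\in\{1,\ldots,h\}:\omega_k\le Y_j(\lambda)\}\qquad\text{for every core node }i.
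\]
The core value in $\Gamma_j^-$ minus the core value in $\Gamma_j^+$ is therefore
\[
\#\{a\in A_j: a-\tfrac12\le Y_j(\lambda)<a+\tfrac12\}=\one[\rnd{Y_j(\lambda)}\in A_j].
\]

Let $B$ be the concatenation of the $2(d+1)$ gadgets, and complete it using $\rho(z)=\kappa|z|$. Give sign $\pm1$ to the probes of $\Gamma_j^\pm$ and sign $0$ to all other nodes. On $\Lambda$,
\[
\Phi(\lambda)=-2R\cdot\#\{j:\rnd{Y_j(\lambda)}\in A_j\}.
\]
This function has gap $2R$ on $\Lambda$. Corollary~\ref{cor:gap} with $\Delta=4R\le\kappa^2$ gives the gap of $V_p$, and Lemma~\ref{lem:window} gives the bound on $V_1$. There are $O(dR)$ arm, probe, buffer and guard nodes, each of weight $O(\kappa)=O(Rm)$. Each of the $O(d)$ losses (\ref{eq:table}) has $O(m)$ breakpoints and total weight $O(m)$. The bounds on $n$, $q$ and $S$ follow.
\end{proof}

Since $c_r=1$ here, an orthogonal pair yields an exact hit that is an integer. Restricting $\lambda$ to the integers therefore does not affect the two proofs below.

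\medskip
\begin{proof}\textbf{of Theorem~\ref{thm:exact}.}
Let $a=\min\{1,(\gamma-\beta)/2\}$, so that the exponent in the theorem is $a+\beta-\delta$. We may assume $\delta<a$. Apply Lemma~\ref{lem:pl} with $R=\lceil N_0^a\rceil$ and $m=\lceil N_0^\beta\rceil$, using its last statement if $\beta=1$. We have $a\le1\le\beta$ and $2a+\beta\le\gamma$. Thus the instance meets the three size bounds with $N=CdN_0$, for a large constant $C$. The supposed algorithm would decide orthogonal vectors in $N_0^{a+\beta-\delta}d^{O(1)}$ time, contrary to (\ref{eq:unbal}).
\end{proof}

\begin{proof}\textbf{of Theorem~\ref{thm:approx}.}
We may assume $\delta<\min\{1,\eta\}$. Apply Lemma~\ref{lem:pl} with $R=\lceil N_0\rceil$ and $m=\lceil N_0^\eta\rceil$, using its last statement if $\eta\le1$. In both cases $n=O(dR)$, so $V_1=O(dRm)$. Put $N=(Cd)^{\max\{1,1/\eta\}}N_0$ for a large constant $C$. The size bounds hold, and $\epsilon\le1/(CdN_0^\eta)$. Hence $\epsilon\min V_1<4R$, and an approximate solution decides the orthogonal vectors instance. This takes $N_0^{1+\eta-\delta}d^{O(1)}$ time, contrary to (\ref{eq:unbal}).
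\end{proof}

\subsection{FL with the Huber loss}
\begin{Thm}\label{thm:huber}
Assume OVH, and fix $p\in\{1,2\}$ and $\delta>0$. Let $f_i(x)=\rho_1(x-a_i)$, where $a_i$ and $b_i$ are rationals with numerators and denominators of $O(\log n)$ bits. No algorithm finds, on all such inputs, a $\lambda$ with $V_p(\lambda)\le\inf V_p+n^{-5}$ in time $O(n^{2-\delta})$.
\end{Thm}
\begin{proof}
Take $R=m$, $\ell=20$ and $K=40R+3U$. We first use the losses $\rho_\kappa(x-a_i)$ and rescale at the end. Since $R\ge3$, we have $\kappa\ge32KU$.

\emph{Arms.} In the arm for $Y=Y_j$, run $r$ has $20$ nodes with the observation
\[
a^{(r)}=Y(t_r)-(-1)^rt_r/10 .
\]
For $0\le\lambda\le4\kappa$ we have $|Y(\lambda)-a^{(r)}|\le8\kappa/K+4\kappa/10<\kappa$. At the level $\alpha=Y(\lambda)$, the derivatives in run $r$ thus add up to $20(Y(\lambda)-a^{(r)})=e_r(\lambda)$. So Lemma~\ref{lem:arm} applies at this level.

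\emph{Cores.} For each $j$ we build two gadgets with this arm. The \emph{plain} core has $K$ nodes with observation $0$, one of which is its probe. The \emph{marked} core has, for each $a\in A_j$, five consecutive nodes with observations
\[
a+\kappa,\qquad a-\tfrac12-\kappa,\qquad a+\kappa,\qquad a+\tfrac12-\kappa,\qquad -2a .
\]
They are followed by a probe with observation $-\frac12$ and by $K-3|A_j|-1$ nodes with observation $0$.

Let $|\alpha|\le18U$, and write $z_+=\max\{z,0\}$. For $|z|\le2\kappa$ we have $\rho_\kappa'(z-\kappa)=-\kappa+z_+$ and $\rho'_\kappa(z+\kappa)=\kappa+z-z_+$. The derivatives of the five nodes for $a$ therefore add up to
\[
3\alpha+2(\alpha-a)_+-(\alpha-a+\tfrac12)_+-(\alpha-a-\tfrac12)_+=3\alpha-(\tfrac12-|\alpha-a|)_+ .
\]
Hence $F(\alpha)=K\alpha$ in the plain core, and $F(\alpha)=K\alpha+\pi_j(\alpha)$ in the marked core, where
\[
\pi_j(\alpha)=\min\{\tfrac12,\operatorname{dist}(\alpha,A_j)\}.
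\]
A core has at most $2K$ nodes. Each derivative is within $20U$ of $-\kappa$, $\kappa$ or $0$, and the terms $-\kappa$ and $\kappa$ alternate. Prefix and suffix sums are thus at most $\kappa+40KU$ in absolute value. Since $\kappa+40KU+17KU/2<3\kappa$, equation (\ref{eq:core}) applies for $\lambda\in\Lambda$ and $\alpha=Y_j(\lambda)$.

\emph{Probes.} Concatenate the gadgets and complete the chain using $\rho=\rho_\kappa$ and $H=2\kappa$. This is allowed because every observation above lies in $(-2\kappa,2\kappa)$. Fix $\lambda\in\Lambda$ and write $y=Y_j(\lambda)$. By (\ref{eq:core}), $D_i(y,\lambda)$ equals $0$ at the plain probe and $\pi_j(y)\ge0$ at the marked probe. Messages are nondecreasing in $\alpha$, and the derivative of either probe is strictly increasing near $y$. So $D_i(\alpha,\lambda)>0$ for $\alpha>y$.

It follows that the plain probe has value $y$. The marked probe has value at most $y$, with equality if $\pi_j(y)=0$. Moreover, $D_i(\cdot,\lambda)$ is $n$-Lipschitz, because every derivative and the map $\clip$ are $1$-Lipschitz. Since $D_i(x_i^*,\lambda)\le0$, the marked probe satisfies $y-x_i^*\ge\pi_j(y)/n$.

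Give sign $1$ to the plain probes, sign $-1$ to the marked probes and sign $0$ to all other nodes. Then $\Phi\ge0$ on $\Lambda$, with equality at exact hits. If $\lambda\in\Lambda$ is not a hit, some $\pi_j(Y_j(\lambda))$ equals $\frac12$, so $\Phi(\lambda)\ge1/(2n)$. By Corollary~\ref{cor:gap}, we obtain gap $1/n$ for $V_1$ and gap $\kappa^2$ for $V_2$.

\emph{Scaling.} We have $\rho_\kappa(z)=\kappa^2\rho_1(z/\kappa)$. Dividing the observations, $b$ and $\lambda$ by $\kappa$ gives an instance with loss $\rho_1$ and divides $V_p$ by $\kappa^p$. Each of $8(R+1)$, $K$ and $U$ is at most $n$, so $\kappa\le n^3$, and both gaps remain at least $n^{-4}$. Every input number results from $O(1)$ arithmetic operations on integers polynomial in $n$. Finally, $n=O(dm)$, so the supposed algorithm would contradict OVH.
\end{proof}

\subsection{Structure of the validation error}
The constructions also have consequences that need no hypothesis.

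\begin{Cor}\label{cor:minima}
For all $m\ge R\ge3$, there is a PL-FL instance with $n=O(R)$ and $q=O(m)$ in which the set of global minimizers of $V_1$ has at least $Rm/2$ connected components. For the unweighted Huber loss, this set can have $\Omega(n^2)$ components, and then $[0,\infty)$ cannot be covered by $o(n^2)$ intervals on each of which $x^*(\lambda)$ is affine.
\end{Cor}
\begin{proof}
Take $d=1$, $u_r=(1)$ and $v_k=(k\bmod2)$. By Lemma~\ref{lem:hit} there are at least $Rm/2$ exact hits, and between any two of them lies a value that is not a hit. In both constructions every exact hit minimizes $\Phi$ on $\Lambda$, and hence minimizes $V_1$. Values that are not hits do not minimize $V_1$. This gives the components. By the proof of Lemma~\ref{lem:window}, $V_1$ is an affine function of $x^*$. An interval on which $x^*$ is affine therefore meets at most one component.
\end{proof}

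\section{Algorithm to select $\lambda$ for PL-FL}\label{sec:alg}
\begin{Thm}\label{thm:alg}
For PL-FL with integer data and $p\in\{1,2\}$, SELECT can be solved deterministically in $\tO(\min\{nq,\sqrt{qS}\})$ time, and $\epsilon$-SELECT in $\tO(q+n/\epsilon)$ time.
\end{Thm}

We first discretize $\lambda$. For fixed $\alpha$, the function $D_i(\alpha,\cdot)$ is continuous and piecewise linear. Its pieces have integer intercepts and slopes in $\{0,\pm1,\pm2\}$. By Lemma~\ref{lem:clip}, $x^*$ is constant strictly between consecutive multiples of $\frac12$. It is also constant for $\lambda\ge S$, where nothing is clipped. After multiplying all slopes by $4$, which multiplies $\lambda$ and $S$ by $4$, it suffices to minimize over the integers $\lambda\in[0,S]$. If only integer $\lambda$ are allowed in the first place, we omit this scaling.

\subsection{Compute the fused groups}\label{sec:groups}
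To avoid ties, we pass to strictly convex losses. Let $\alpha_1<\cdots<\alpha_Q$ be the distinct breakpoints. By Lemma~\ref{lem:clip}, every $x_i^*(\lambda)$ is one of them. Put $\alpha_{Q+1}=\alpha_Q+1$ and $\xi=1/(2n(Q+1))$. Define
\[
\phi_i(k)=g_i(\alpha_k)-\xi\,(Q+2-k)\qquad(k=1,\ldots,Q+1).
\]
Interpolate linearly, and extend with slope $1$ outside $[1,Q+1]$. Each $\phi_i$ is continuous and strictly increasing. Let $z(\lambda)$ be the unique solution of the FL instance whose losses have derivatives $\phi_i$. Since $\phi_i(1)<0<\phi_i(Q+1)$, we have $1\le z_i(\lambda)<Q+1$, and hence $|\phi_i(z_i(\lambda))|\le S_i$.

Let $\lambda$ be an integer. The original function $E$ at level $\alpha_k$ takes integer values. The new function $E$ at level $k$ is obtained from it by subtracting $\xi(Q+2-k)|X|\le\frac12$. The minimizer of the new function is therefore the largest minimizer of the original one. By Lemma~\ref{lem:clip},
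\begin{equation}\label{eq:round}
x_i^*(\lambda)=\alpha_{\lfloor z_i(\lambda)\rfloor}\qquad\text{for integer }\lambda.
\end{equation}

A \emph{group} at $\lambda$ is a maximal interval $I$ of nodes on which $z(\lambda)$ is constant, with value $z_I(\lambda)$. Its \emph{type} $\tau_I$ is the number of adjacent groups below it minus the number of adjacent groups above it. We write $\phi_I$, $g_I$, $q_I$ and $S_I$ for sums over $i\in I$.

\begin{Lem}\label{lem:groups}
As $\lambda$ grows, $z(\lambda)$ is continuous and groups only merge, so at most $2n-1$ groups ever occur. During its lifetime, a group $I$ has a fixed type and satisfies
\begin{equation}\label{eq:group}
\phi_I(z_I(\lambda))=-\tau_I\lambda .
\end{equation}
All groups, types and lifetimes can be computed in $\tO(q)$ time. After that, any value $z_I(\lambda)$ can be computed in $\tO(1)$ time.
\end{Lem}
\begin{proof}
Put $\psi_i=\sum_{h\le i}\phi_h(z_h)$. The optimality conditions are $\psi_n=0$, $|\psi_i|\le\lambda$, and $\psi_i=\lambda\operatorname{sign}(z_{i+1}-z_i)$ whenever $z_i\ne z_{i+1}$. They imply (\ref{eq:group}).

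Increase $\lambda$ to $\lambda'$ and move the current groups according to (\ref{eq:group}), stopping no later than the first meeting of two adjacent groups. The conditions at group boundaries continue to hold. Inside a group, all the terms $\phi_h(z_h)$ change in the same direction. The change of $\psi_i$ thus lies between the changes at the two boundaries of the group, each of which has absolute value at most $\lambda'-\lambda$. So $|\psi_i|\le\lambda'$, and the moved vector is optimal. At a meeting we merge all adjacent groups of equal value and continue. This proves the structural claims.

Store the slope jumps in a two-dimensional range-sum tree, indexed by node and breakpoint rank, and store prefix sums of the $w_{i,0}$. After $\tO(q)$ preprocessing, each $\phi_I(k)$ is available in $\tO(1)$ time. Binary search and interpolation then solve (\ref{eq:group}).

If $I$ lies above an adjacent group $I'$, then $\tau_I\ge0\ge\tau_{I'}$. If both types are zero, neither group moves. Otherwise their trajectories meet at the unique root of the strictly increasing function $|\tau_{I'}|\phi_I+\tau_I\phi_{I'}$. Binary search finds this root, and (\ref{eq:group}) gives the meeting time. Each time is computed directly from the input, so it is a rational with logarithmically many bits. We keep the meeting times of adjacent groups in a priority queue, which undergoes $O(n)$ updates in all.
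\end{proof}

\subsection{Bound the number of moves}
For integer $\lambda$, write $x_I(\lambda)=\alpha_{\lfloor z_I(\lambda)\rfloor}$. A \emph{move} is a pair $(I,\lambda)$ such that $\lambda\in\{1,\ldots,S\}$, the group $I$ exists at both $\lambda-1$ and $\lambda$, and $x_I(\lambda)\ne x_I(\lambda-1)$.

\begin{Lem}\label{lem:moves}
The number of moves is $O(\min\{nq,\sqrt{qS}\log S\})$.
\end{Lem}
\begin{proof}
Let $k=\lfloor z_I(\lambda)\rfloor$, so that $\phi_I(k)\le-\tau_I\lambda<\phi_I(k+1)$. By integrality, $g_I(\alpha_k)\le-\tau_I\lambda<g_I(\alpha_{k+1})$. Hence $x_I(\lambda)$ is a breakpoint of a loss in $I$. By (\ref{eq:group}), $x_I$ is monotone, so $I$ makes at most $q_I$ moves. This proves the bound $O(nq)$.

Only \emph{peaks} ($\tau_I>0$) and \emph{valleys} ($\tau_I<0$) move. When a merge creates a peak, the highest of the merging groups just before the merge was already a peak. Designate one such group as the predecessor of the new peak, and treat valleys symmetrically. This arranges the peaks and valleys into \emph{tracks}. A track is a sequence of nested groups with consecutive lifetimes. It starts at $\lambda=0$, and its value is monotone in $\lambda$.

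Fix an integer $L\ge1$, and count the moves with $L\le\lambda<2L$. A peak or valley that exists at $L$ satisfies $L\le|\phi_I(z_I(L))|\le S_I$. These groups are disjoint, so at most $S/L$ tracks survive until $L$. Put $\theta=L\sqrt{q/S}$. There are two cases.
\begin{enumerate}
\item Moves with $q_I>\theta$. At each $\lambda$ there are at most $q/\theta$ such groups. They make at most $Lq/\theta=\sqrt{qS}$ moves.
\item Moves with $q_I\le\theta$. On one track, these moves arrive at distinct values, all of which are breakpoints of the largest group involved. Each track thus makes at most $\theta$ of them, for a total of at most $\theta S/L=\sqrt{qS}$.
\end{enumerate}
Summing over the powers of two $L\le S$ completes the proof.
\end{proof}

\subsection{Complete algorithm}
Let $\operatorname{err}_I(x)=\sum_{i\in I}|x-b_i|^p$. After $\tO(n)$ preprocessing, it can be evaluated in $\tO(1)$ time. For $p=2$ we use prefix sums, and for $p=1$ a range-sum tree on the points $(i,b_i)$. For integer $\lambda\in[0,S]$, let $V_I(\lambda)=\operatorname{err}_I(x_I(\lambda))$ during the lifetime of $I$, and $V_I(\lambda)=0$ otherwise. By (\ref{eq:round}), $V_p=\sum_IV_I$.

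\begin{tabbing}
\hspace{1.5em}\=\hspace{1.5em}\=\kill
{\sf select\_$\lambda$}\\
\textbf{begin}\\
1\>Compute all groups, types and lifetimes;\\
2\>\textbf{for} each group $I$:\\
3\>\>List the integers $\lambda$ at which $V_I$ changes, with the amount of each change;\\
4\>Sort all changes by $\lambda$ and accumulate them, starting from $\sum_IV_I(0)$;\\
5\>\textbf{return} a $\lambda$ at which the sum is smallest;\\
\textbf{end}
\end{tabbing}

\begin{proof}\textbf{of Theorem~\ref{thm:alg}.}
The function $V_I$ changes only at the moves of $I$ and at the two ends of its lifetime. Since $x_I$ is monotone, binary search finds each successive move in $\tO(1)$ time. Lemmas~\ref{lem:groups} and~\ref{lem:moves}, together with $q\le\min\{nq,\sqrt{qS}\}$, give the bound for SELECT.

For $\epsilon$-SELECT, round each nonnegative integer $V_I(\lambda)$ down to its leading $\lceil\log_2(1/\epsilon)\rceil+1$ binary digits. The result $\bar V_I$ satisfies $\bar V_I\le V_I\le(1+\epsilon)\bar V_I$ and takes $\tO(1/\epsilon)$ distinct values. The function $\operatorname{err}_I$ is convex, $x_I$ is monotone, and the rounding is monotone. Thus the lifetime of $I$ splits into two intervals on each of which $\bar V_I$ is monotone. The split occurs where $x_I$ passes an integer minimizer of $\operatorname{err}_I$, and both this minimizer and the split are found by binary search. Further binary searches list the $\tO(1/\epsilon)$ changes of $\bar V_I$.

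Running {\sf select\_$\lambda$} on the functions $\bar V_I$ therefore takes $\tO(q+n/\epsilon)$ time. Its output $\hat\lambda$ satisfies
\[
V_p(\hat\lambda)\le(1+\epsilon)\sum_I\bar V_I(\hat\lambda)\le(1+\epsilon)\min V_p,
\]
as required.
\end{proof}

\subsection{Discussions}\label{sec:disc}
The term $\sqrt{qS}$ can be read off from the construction. An arm reverses the direction of a core at parameter $\lambda$ by using a node of weight $2\lambda$. A sweep over $q$ breakpoints with integer slopes advances $\lambda$ by $\Omega(q)$. So $R$ sweeps use total weight of order $R^2q$, and a budget of $S$ pays for about $\sqrt{S/q}$ sweeps of length $q$. Lemma~\ref{lem:moves} shows that no instance does better by more than a logarithmic factor.

The two limiting cases of the Huber loss are both easy for $V_2$. For the absolute loss, $S=2n$, and Theorem~\ref{thm:alg} gives $\tO(n)$ time. For the squared loss, each group on the path computed in \cite{Hoe10} moves linearly, so its contribution to $V_2$ is a quadratic polynomial in $\lambda$. Maintaining the sum of these polynomials through the $O(n)$ merges minimizes $V_2$ with $O(n\log n)$ arithmetic operations.

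\section{Conclusions}\label{sec:concl}
Under OVH, the worst-case time to select $\lambda$ for PL-FL with integer data is $\min\{nq,\sqrt{qS}\}$, up to subpolynomial factors. With general polynomially bounded weights, no encoding of the path makes exact selection polynomially faster than the $\tO(nq)$ bound of \cite{Lu20}. Small weights and approximation both permit savings, and our bounds determine how large each saving can be.

Three questions are left open. We prove the lower bound for $(1+\epsilon)$-approximation only for absolute validation error. We treat $S$ and $\epsilon$ separately and do not determine their joint effect. For the Huber loss we prove lower bounds only.

\end{document}
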